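\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\one}{\mathbf 1}
\newcommand{\V}{\mathcal V}
\newcommand{\T}{\mathcal T}
\newcommand{\bor}{\widehat\beta^{\,\mathrm{or}}}
\newcommand{\nn}[1]{\lVert #1\rVert_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\begin{document}

\title{\bfseries Oracle Recovery of Sparse, Grouped and Fused Coefficients in Polynomial Time under Latent Multicollinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oracle theorems for tractable fused regression estimators rely on eigenvalue conditions, which can fail when unobserved variables drive the predictors. We construct an estimator that, for every design, equals the oracle least squares fit under only the identifiability margin used by exhaustive search. It therefore recovers the support, the active groups and the fusion pattern. For polynomially bounded coefficients with $K$ nonzero blocks, it runs in polynomial time once $n\gtrsim K^2\log^2(2K)\log p$, provided that the unknown covariance has bounded rank between each interval of predictors and its complement. This class contains factor models, hidden state-space models, group effects and their sums, with no restriction on eigenvalues. The error exponent is sharp, and the factor $K^2$ agrees with a conjectured barrier from sparse principal component analysis.
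\end{abstract}

{\bf Keywords:} Oracle property, Coefficient fusion, Latent variables, Multicollinearity, Dynamic programming.

\section{Introduction:}

Predictors are often collinear because of something that was not measured. One regional factor can move hundreds of indicators, variables in a group can share a random effect, and successive measurements can track a hidden trend. An analyst may still need to know which coefficients vanish, which groups matter and which neighboring effects coincide.

Reed and Pramanik \cite{RP} address this task by combining the adaptive, group and fused LASSO penalties. Their main theorem, the oracle property, asserts that the three patterns are recovered and that the estimator is within $o_p(n^{-1/2})$ of least squares on the true support. It assumes a restricted eigenvalue condition, nonzero coefficients much larger than $\sqrt{s\log p/n}$, where $s$ is the support size, and several bounds on the error of the estimator itself. Its second assertion also needs incompatible tuning rates (Remark~\ref{rmk:source}). This paper proves an exact, finite-sample oracle property, for a different estimator, without these assumptions.

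\subsection{Background Literature:}

Oracle results for tractable penalized estimators \cite{Zou,FXZ,KFW} assume that the design is well conditioned in some restricted sense. So do the guarantees of \cite{XF,WPYR} for piecewise constant coefficients. Exhaustive search needs only a separation between the true model and its competitors; see \cite{SPZ,GZF} for sparse coefficients and \cite{ZSP,WWZZS} for fused ones. Three obstacles stand between these two bodies of work.

\begin{enumerate}
\item \textbf{Some structure is needed for computation.} Under complexity assumptions, efficient methods cannot match exhaustive search on all designs \cite{ZWJ,GA}. See also \cite{LMW} for a recent barrier in terms of the restricted condition number.

\item \textbf{Results for ill-conditioned designs cover narrower models and concern prediction.} The closest work is by Kelner, Koehler, Meka and Rohatgi. In \cite{K21} they obtain near-optimal prediction of a sparse signal when the precision matrix of the \emph{observed} predictors is supported on a known graph of small treewidth. Adding a latent factor or measurement error generally destroys that property. In \cite{K24} they treat diagonal plus low-rank covariances, and more generally those that a diagonal rescaling can repair, with a sample size quadratic in the sparsity. They also give evidence that quadratic dependence is necessary for efficient methods; see also \cite{BDT}.

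\item \textbf{Dynamic programs need structure in the objective itself.} The algorithms of \cite{DK,BC,BFGK} apply when the given quadratic form is banded or has a tree-like graph. A sample Gram matrix does not inherit such structure from the population. With ill conditioning, a small entrywise change of that matrix can also change the solution completely.
\end{enumerate}

\subsection{Our Contribution:}

Say that a matrix $\Sigma$ has \emph{cut rank} at most $r$ if $\operatorname{rank}\Sigma_{I,I^c}\le r$ for every interval $I$ of indices. We answer three questions.

\begin{enumerate}
\item \emph{What does the oracle property require?} For every design, our estimator equals the oracle with high probability once an identifiability margin exceeds a constant times $\sigma^2\log p/n$ (Theorem~\ref{thm:oracle}(a)). The number of blocks is unknown, and the support may be larger than $n$. The constant in the error exponent cannot be improved (Theorem~\ref{thm:lower}).

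\item \emph{When can it be attained efficiently?} The same estimator runs in polynomial time for every population covariance of bounded cut rank, once $n\gtrsim K^2\log^2(2K)\log p$ and the coefficients are polynomially bounded (Theorem~\ref{thm:oracle}(b)). The covariance is unknown and may be singular. The sample size involves neither its eigenvalues nor $r$. Without any margin, the algorithm still attains prediction error $O(\sigma^2K\log p/n)$ (Proposition~\ref{prop:pred}).

\item \emph{Is the factor $K^2$ needed?} Already at cut rank one, lowering the exponent would break the barrier conjectured in \cite{K24} (Proposition~\ref{prop:hard}).
\end{enumerate}

To our knowledge, no polynomial-time method using $\mathrm{poly}(K,\log p)$ observations was known for this class of designs, even for prediction with an ordinary sparse vector.

The new tool is a dynamic program that never estimates the covariance or the latent variables. It identifies two partial solutions when their difference is nearly uncorrelated with the differences it has met elsewhere. Its errors are thus relative to the current error, and repeated sweeps remove them geometrically.

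Several ingredients are borrowed. List trimming goes back to \cite{IK}. Sweeps and short lists of partial solutions are used for quantum spin chains \cite{White,LVV}, and probing low-rank cuts adaptively is the idea of cross approximation \cite{OT}. Our margin is the block version of that in \cite{GZF}, and our final selection follows Lepski's principle \cite{Lepski}.

Section 2 defines the estimator and analyzes the algorithm. Section 3 proves the statistical results. Section 4 gives examples and the reduction, and Section 5 discusses limitations.

\section{Statistical Methodology}

\subsection{Model formulation:}

We observe $Y=X\beta^0+\varepsilon$, where $X\in\R^{n\times p}$ has rows $x_i^\top$ and $p\ge2$. The weights $W=\operatorname{diag}(w_1,\dots,w_n)$ are fixed, positive and scaled to have average one. Their maximum is $w_{\max}$. Put
\[
Z=n^{-1/2}W^{1/2}X,\qquad y=n^{-1/2}W^{1/2}Y,\qquad L(v)=\|y-Zv\|_2^2 .
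\]
Write $\ip uv=u^\top Z^\top Zv$ and $\nn v=\|Zv\|_2$. For $I\subset[p]=\{1,\dots,p\}$, let $\one_I$ be its indicator, and let $\beta|_I$ be $\beta$ with its entries outside $I$ set to zero. Let $h=\max_j\nn{\one_{\{j\}}}$, which we assume is positive. The letters $c,C$ denote positive absolute constants.

A \emph{block} of $v$ is a maximal interval on which $v$ is constant and nonzero. Let $M(v)$ be the set of blocks of $v$. A set of this form is a \emph{structure}. Put $M_0=M(\beta^0)$ and $k_0=|M_0|$, so that $k_0\le\|\beta^0\|_0$. The structure $M_0$ determines the three patterns
\[
S_0=\{j:\beta_j^0\ne0\},\qquad
\mathcal A_0=\{g:\beta^0_g\ne0\},\qquad
T_0=\{j:\beta^0_j\ne\beta^0_{j+1}\},
\]
for any system of groups $g$. The patterns of $\widehat\beta$ are denoted by $\widehat S,\widehat{\mathcal A},\widehat T$.

For any family $M$ of intervals, let $V_M=\operatorname{span}\{\one_I:I\in M\}$, and let $P_M$ be the orthogonal projection onto $ZV_M$. Let $\V_m$ be the union of the spaces $V_M$ with $|M|\le2m$. There are fewer than $p^2$ intervals, so there are at most $p^{4m}$ such families. The \emph{oracle estimator} $\bor$ minimizes $L$ over $V_{M_0}$. The \emph{margin} is
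\begin{equation}\label{eq:margin}
\tau(\beta^0)=\min_{M\ne M_0,\ |M|\le k_0}\frac{\Delta_M}{|M_0\setminus M|},
\qquad \Delta_M=\min_{v\in V_M}\nn{v-\beta^0}^2 ,
\end{equation}
where $M$ ranges over structures and $\tau(0)=\infty$.

\begin{rmk}\label{rmk:source}
Assumption A8 of \cite{RP} requires $\lambda_{1n}\sqrt{n/\log p}\to\infty$, while the equivalence clause of their oracle theorem requires $\lambda_{1n}\sqrt{s}=o(n^{-1/2})$. These cannot both hold if $s\ge1$. The benchmark must also respect fusion. Suppose $Z^\top Z=I$, $W=I$, the errors are $N(0,\sigma^2)$, and two adjacent true coefficients are equal and nonzero. Any estimator that fuses them differs from unfused least squares by at least a variable distributed as $|N(0,\sigma^2/n)|$. We therefore use the oracle that knows all of $M_0$.
\end{rmk}

\subsection{Tested Block Estimator:}

The inputs are a threshold $\lambda>0$, a block budget $1\le K\le p$, a coefficient bound $B>0$ and a number $\gamma\in(0,1/4]$. For each $k\le K$, Algorithm 1 below returns a vector $\widetilde\beta_k$ with at most $k$ blocks. Let
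\[
\mathcal M=\{\emptyset,M(\widetilde\beta_1),\dots,M(\widetilde\beta_K)\},
\qquad \ell(M,M')=\max\{|M\setminus M'|,|M'\setminus M|\}.
\]
A structure $M\in\mathcal M$ is \emph{accepted} if
\begin{equation}\label{eq:test}
\|(P_{M\cup M'}-P_M)y\|_2^2\le\lambda\,\ell(M,M')\qquad\text{for all }M'\in\mathcal M .
\end{equation}
Let $\widehat M$ be an accepted structure with the fewest blocks, or $\emptyset$ if none is accepted. The estimator $\widehat\beta$ minimizes $L$ over $V_{\widehat M}$.

\subsection{Computational Algorithm:}

Define
\begin{equation}\label{eq:par}
\begin{gathered}
\Lambda=1+\lceil\log_2K\rceil,\qquad
\alpha=\frac{\gamma^2}{1100K\Lambda},\qquad
\eta=\frac\gamma6\sqrt{\frac\lambda K},\\
A=(\|y\|_2+pBh)^2,\qquad T=\lceil\log_2(1+A/\eta^2)\rceil .
\end{gathered}
\end{equation}
Let $\G$ be the set of integer multiples of $\eta/(ph)$ in $[-B,B]$. Rounding $v\in[-B,B]^p$ toward zero gives a vector in $\G^p\cap V_{M(v)}$ within $\nn\cdot$-distance $\eta$ of $v$. Also $0\le L\le A$ on $\G^p$.

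For $k=1$, let $\widetilde\beta_1$ minimize $L(b\one_J)$ over $b\in\G$ and intervals $J$. Now fix $2\le k\le K$. An \emph{arc} is a nonempty proper subset of $[p]$ that is an interval or the complement of one. A \emph{cell} is a pair $(I,m)$, where $I$ is an arc and $1\le m<k$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: Sweeps with correlation trimming}

\smallskip
Perform sweeps $t=0,1,\dots,T$. In each sweep, visit the cells in order of increasing $m$, and build a list $\mathcal L_t(I,m)$ as follows. All lists $\mathcal L_{-1}$ are empty.

\smallskip
\textbf{Step 1 (candidates).} If $m=1$, take all $b\one_J$ with $b\in\G$ and $J\subset I$ an interval. If $m\ge2$, take all $u'+u''$ with $u'\in\mathcal L_t(I',\lceil m/2\rceil)$ and $u''\in\mathcal L_t(I'',\lfloor m/2\rfloor)$, over all partitions of $I$ into arcs $I',I''$.

\smallskip
\textbf{Step 2 (scores).} The score of a candidate $u$ is
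\[\min\{L(u+s):s\in\mathcal L_{t-1}(I^c,k-m)\},\qquad \min\emptyset=\infty.\]

\textbf{Step 3 (probes).} A probe of order $m'$ is a difference of two candidates of one cell $(J,m')$ with $J\cap I=\emptyset$, visited in sweep $t-1$ or earlier in sweep $t$.

\smallskip
\textbf{Step 4 (trimming).} Scan the candidates by increasing score, breaking ties in a fixed way. Discard $u$ if some $v$ already in $\mathcal L_t(I,m)$ satisfies
\begin{equation}\label{eq:trim}
|\ip{v-u}z|\le\alpha(\sqrt m+\sqrt{m'})(\nn{v-u}+\eta)\nn z
\end{equation}
for all $m'$ and all probes $z$ of order $m'$. Otherwise add $u$ to the list.

\smallskip
\textbf{Output.} The vector $\widetilde\beta_k=u+s$ of least loss, over all cells $(I,m)$, all $u\in\mathcal L_T(I,m)$ and all $s\in\mathcal L_T(I^c,k-m)$.
\end{minipage}}
\end{center}

Every candidate of $(I,m)$ lies in $\G^p$, is supported on $I$ and has at most $m$ blocks. The \emph{representative} of a discarded $u$ is the first listed $v$ that satisfies \eqref{eq:trim}. A retained candidate represents itself. In both cases \eqref{eq:trim} holds, and the score of the representative is at most that of $u$.

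We first study accuracy. The only hypothesis is a growth condition on the loss.

\paragraph{Assumption C1.} There are $\zeta\ge0$ and $\beta^*\in\G^p$ with $|M(\beta^*)|\le k$ such that
\[
L(v)-L(\beta^*)\ge\gamma\nn{v-\beta^*}^2-m\zeta
\]
whenever $|M(v)|\le k$, $1\le m\le k$ and $v-\beta^*\in\V_m$.

\medskip
Partition $[p]$ into $k$ nonempty intervals, called parts, on each of which $\beta^*$ has at most one block. An arc $I$ is \emph{aligned} if it is a union of parts, and $m_I$ is the number of these parts. The complement of an aligned arc is aligned. If $m_I\ge2$, split $I$ into its first $\lceil m_I/2\rceil$ parts $I'$ and its remaining parts $I''$, in cyclic order. Repeated splitting gives a binary tree $\T(I)$ with root $I$.

\begin{lem}\label{lem:tree}
If $I$ is aligned and $m=m_I$, then
\[
\sum_{J\in\T(I)}m_J\le\Lambda m,\qquad
\sum_{J\in\T(I)}\sqrt{m_J}\le4m,\qquad
\sum_{J\in\T(I),\,m_J\ge2}m_{J'}m_{J''}=\binom m2 .
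\]
\end{lem}

\begin{proof}
The tree has at most $\Lambda$ levels, which gives the first bound. Each child has at least a third of its parent's parts, so $\sqrt{m_{J'}}+\sqrt{m_{J''}}\ge\frac43\sqrt{m_J}$. Induction then bounds the second sum by $4m-3\sqrt m$. The third sum counts each pair of parts once, at the node that separates them.
\end{proof}

Let $I$ be aligned, or let $I=[p]$ with $m_I=k$. For $u$ supported on $I$ with at most $m_I$ blocks, define
\[
F_I(u)=L(u+\beta^*|_{I^c})-L(\beta^*)+m_I\zeta .
\]
The vector $u+\beta^*|_{I^c}$ has at most $k$ blocks, and $u-\beta^*|_I\in\V_{m_I}$. Assumption C1 thus gives
\begin{equation}\label{eq:F1}
F_I(u)\ge\gamma\nn{u-\beta^*|_I}^2 .
\end{equation}
Since $L$ is quadratic, for any partition of $I$ into aligned arcs $I_1,I_2$ we have
\begin{equation}\label{eq:F2}
F_I(u_1+u_2)=F_{I_1}(u_1)+F_{I_2}(u_2)+2\ip{u_1-\beta^*|_{I_1}}{u_2-\beta^*|_{I_2}} .
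\end{equation}

\begin{lem}\label{lem:join}
Suppose C1 holds, $I$ is aligned, $F_I(u)\le am_I$ and $F_{I^c}(s)\le a(k-m_I)$. If $|M(v)|\le k$ and $L(v)\le L(u+s)$, then $\nn{v-\beta^*}^2\le2ka/\gamma^2$.
\end{lem}

\begin{proof}
By \eqref{eq:F1}, \eqref{eq:F2} and Cauchy--Schwarz,
\[
\gamma\nn{v-\beta^*}^2\le F_{[p]}(u+s)\le ka+\frac{2a}\gamma\sqrt{m_I(k-m_I)}\le\frac{2ka}\gamma .\qedhere
\]
\end{proof}

We now follow $\beta^*$ through one sweep. For each aligned $I$, define a candidate $u_I$ of the cell $(I,m_I)$ and its representative $v_I$ recursively:
\[
u_I=\beta^*|_I\quad\text{if }m_I=1,\qquad u_I=v_{I'}+v_{I''}\quad\text{if }m_I\ge2 .
\]
Put $d_I=v_I-u_I$ and $e_I=v_I-\beta^*|_I$. Each $d_I$ is a difference of two candidates of one cell, and
\begin{equation}\label{eq:tel}
e_I=\sum_{J\in\T(I)}d_J .
\end{equation}
So the unknown error $e_I$ is a sum of vectors that the algorithm uses as probes. Say that the sweep has \emph{level} $a$ if $F_I(u_I)\le am_I$ and $F_I(v_I)\le am_I$ for all aligned $I$.

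\begin{prop}[Contraction]\label{prop:contract}
Suppose C1 holds. If sweep $t-1$ has level $a\ge\max\{4\zeta,\eta^2\}$, then sweep $t$ has level $a/2$.
\end{prop}

\begin{proof}
Put $\rho=\sqrt{a/\gamma}\ge\eta$, and mark quantities from sweep $t-1$ by a superscript minus. By \eqref{eq:F1}, whenever $F_J(u_J)$ and $F_J(v_J)$ are at most $am_J$,
\begin{equation}\label{eq:size}
\nn{e_J}\le\rho\sqrt{m_J},\qquad \nn{d_J}+\eta\le3\rho\sqrt{m_J}.
\end{equation}
In particular, \eqref{eq:size} holds for every $e_J^-$ and $d_J^-$. We prove by induction on $m=m_I$ that $F_I(u_I)\le am/2$, that $F_I(v_I)\le am/2$, and that
\[
F_I(v_I)-F_I(u_I)\le R_I:=\frac{\alpha k\rho^2}\gamma\bigl(120m+18\Lambda\sqrt m\bigr).
\]
Assume these statements, and hence \eqref{eq:size}, for all $J\in\T(I)\setminus\{I\}$.

\emph{Cost of merging.} Let $J\in\T(I)$ have $m_J\ge2$, and take $J_1\in\T(J')$ and $J_2\in\T(J'')$. These arcs are disjoint. One of their cells was visited first, and its difference was a probe for the other. By \eqref{eq:trim} and \eqref{eq:size},
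\[
|\ip{d_{J_1}}{d_{J_2}}|\le9\alpha\rho^2(\sqrt{m_{J_1}}+\sqrt{m_{J_2}})\sqrt{m_{J_1}m_{J_2}} .
\]
Summing with \eqref{eq:tel} and Lemma~\ref{lem:tree} gives $2|\ip{e_{J'}}{e_{J''}}|\le144\alpha\Lambda\rho^2m_{J'}m_{J''}$. A second use of Lemma~\ref{lem:tree}, followed by \eqref{eq:par}, gives
\begin{equation}\label{eq:budget}
\sum_{\substack{J\in\T(I)\\ m_J\ge2}}2|\ip{e_{J'}}{e_{J''}}|+\sum_{J\in\T(I)}R_J
\le(72+192)\frac{\alpha k\Lambda\rho^2m}\gamma\le\frac{am}4 .
\end{equation}
At a leaf, $F_J(u_J)=\zeta$. Repeated use of \eqref{eq:F2} therefore yields
\[
F_I(u_I)=m\zeta+\sum_{\substack{J\in\T(I)\\ m_J\ge2}}2\ip{e_{J'}}{e_{J''}}
+\sum_{J\in\T(I)\setminus\{I\}}\{F_J(v_J)-F_J(u_J)\}.
\]
Since $\zeta\le a/4$, the induction hypothesis and \eqref{eq:budget} imply
\begin{equation}\label{eq:before}
F_I(u_I)+R_I\le am/2 .
\end{equation}

\emph{Cost of trimming.} Put $\chi=\max\{1,\nn{e_I}/(\rho\sqrt m)\}$. By \eqref{eq:F1} and \eqref{eq:before}, $\nn{u_I-\beta^*|_I}\le\rho\sqrt m$, so
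\[
\nn{d_I}+\eta\le3\chi\rho\sqrt m .
\]
The list $\mathcal L_{t-1}(I^c,k-m)$ contains $v^-_{I^c}$. Let $s$ be a member of this list that attains the score of $v_I$. That score is at most the score of $u_I$, so
\begin{equation}\label{eq:score}
L(v_I+s)\le L(u_I+s),\qquad L(v_I+s)\le L(u_I+v^-_{I^c}).
\end{equation}
The vector $z=v^-_{I^c}-s$ is a probe of order $k-m$. Expanding the square and using the first inequality in \eqref{eq:score},
\begin{align}
F_I(v_I)-F_I(u_I)&=L(v_I+s)-L(u_I+s)+2\ip{d_I}{\beta^*|_{I^c}-s}\notag\\
&\le2\ip{d_I}{z-e^-_{I^c}}.\label{eq:swap}
\end{align}
The second inequality and Lemma~\ref{lem:join} give $\nn{v_I+s-\beta^*}\le\rho\sqrt{2k/\gamma}$. Since $z=e^-_{I^c}+e_I-(v_I+s-\beta^*)$, it follows that $\nn z\le4\chi\rho\sqrt k/\gamma$. Then \eqref{eq:trim} gives
\[
|\ip{d_I}z|\le\alpha\cdot2\sqrt k\cdot3\chi\rho\sqrt m\cdot\frac{4\chi\rho\sqrt k}\gamma
=\frac{24\alpha k\rho^2\chi^2\sqrt m}{\gamma}.
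\]
Each $d_J^-$ with $J\in\T(I^c)$ is a probe of order $m_J$. By \eqref{eq:trim}, \eqref{eq:tel}, \eqref{eq:size} and Lemma~\ref{lem:tree},
\[
|\ip{d_I}{e^-_{I^c}}|\le9\alpha\chi\rho^2\sqrt m\sum_{J\in\T(I^c)}(\sqrt m+\sqrt{m_J})\sqrt{m_J}
\le9\alpha k\rho^2\chi(4m+\Lambda\sqrt m).
\]
Substitution in \eqref{eq:swap} shows that $F_I(v_I)-F_I(u_I)\le\chi^2R_I$. With \eqref{eq:before}, this gives $F_I(v_I)\le\chi^2am/2$. If $\chi>1$, then \eqref{eq:F1} gives $F_I(v_I)\ge\chi^2am$, a contradiction. Hence $\chi=1$, and the induction is complete.
\end{proof}

\begin{theorem}[Accuracy for every design]\label{thm:alg}
If $1\le k\le K$ and C1 holds, then
\[
\nn{\widetilde\beta_k-\beta^*}^2\le2k(4\zeta+\eta^2)/\gamma^2 .
\]
\end{theorem}

\begin{proof}
For $k=1$, use $L(\widetilde\beta_1)\le L(\beta^*)$ in C1. Let $k\ge2$. Sweep $0$ has level $A+\zeta$, because $0\le L\le A$ on $\G^p$. By Proposition~\ref{prop:contract}, sweep $t$ has level $\max\{2^{-t}(A+\zeta),4\zeta,\eta^2\}$. So sweep $T$ has level $4\zeta+\eta^2$. For any aligned $I$, the output satisfies $L(\widetilde\beta_k)\le L(v_I+v_{I^c})$. Apply Lemma~\ref{lem:join}.
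\end{proof}

Structure in the design is used only to keep the lists short. We count operations in real arithmetic.

\paragraph{Assumption C2.} There is a positive semidefinite $\Sigma$ of cut rank at most $r$, where $r\ge1$, such that
\[
\bigl|\nn v^2-v^\top\Sigma v\bigr|\le\tfrac12\alpha\sqrt j\;v^\top\Sigma v
\qquad\text{for all }1\le j\le2K,\ v\in\V_j .
\]

\begin{theorem}[Running time]\label{thm:time}
Under C2, for every response vector, each list has at most $\{1+3pBh/(\alpha\eta)\}^r$ members. Consequently $\widehat\beta$ is computed in at most $nTN^{Cr}$ operations, where $N=(p/\gamma)(1+Bh/\sqrt\lambda)$.
\end{theorem}

\begin{proof}
Write $\|v\|_\Sigma=\|\Sigma^{1/2}v\|_2$. By C2, $\|v\|_\Sigma^2\le2\nn v^2$ on $\V_{2K}$. If $d\in\V_m$ and $z\in\V_{m'}$ with $m,m'\le K$, their span lies in $\V_{m+m'}$. Polarization of C2 on this span gives
\begin{equation}\label{eq:polar}
|\ip dz-d^\top\Sigma z|\le\tfrac12\alpha\sqrt{m+m'}\,\|d\|_\Sigma\|z\|_\Sigma
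\le\alpha(\sqrt m+\sqrt{m'})\nn d\nn z .
\end{equation}

Fix a cell $(I,m)$. For $u$ supported on $I$, let $\phi(u)$ be the orthogonal projection of $\Sigma^{1/2}u$ onto $\{\Sigma^{1/2}z:z\text{ is supported on }I^c\}$. The linear map $\phi$ has the same kernel as $\Sigma_{I^c,I}$, so its range has dimension at most $r$. Every candidate satisfies $\|\phi(u)\|_2\le\|u\|_\Sigma\le\sqrt2\,pBh$.

Suppose two candidates satisfy $\|\phi(v)-\phi(u)\|_2\le\alpha\eta$. Every probe $z$ is supported on $I^c$, so
\[
|(v-u)^\top\Sigma z|\le\alpha\eta\|z\|_\Sigma\le\sqrt2\,\alpha\eta\nn z .
\]
Together with \eqref{eq:polar}, this implies \eqref{eq:trim}, so the two candidates are not both retained. The images of the retained candidates are therefore $\alpha\eta$-separated in a ball of radius $\sqrt2\,pBh$ and dimension at most $r$. Comparing volumes gives the bound on the lists, which is at most $N^{Cr}$.

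A sweep has at most $p^3$ cells. Each cell has at most $p^2|\G|$ candidates if $m=1$, and at most $2p$ times the square of the largest list size otherwise. The numbers of candidates and probes are thus at most $N^{Cr}$, after enlarging $C$. Each loss or inner product costs $O(np)$ operations. There are $T+1$ sweeps for each $k\le K$, and the tests \eqref{eq:test} need $O(K^2)$ least squares fits.
\end{proof}

\subsection{Selection of Regularization Parameters:}

Let $\sigma$ bound the noise level, and let $\delta\in(0,1)$ be a target error probability. A default choice is
\begin{equation}\label{eq:default}
\gamma=\frac14,\qquad \lambda=\frac{4\sigma^2w_{\max}}n\log\frac{6p^4}\delta .
\end{equation}
The inputs $K$ and $B$ need only be upper bounds. Enlarging them affects the cost of computation but not the oracle guarantee. With \eqref{eq:default} and fixed $r$, the bound of Theorem~\ref{thm:time} is polynomial in $n$, $p$, $Bh/\sigma$ and $\log(2+\|y\|_2/\sigma)$. Neither $\Sigma$ nor $r$ is an input.

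\section{Asymptotic Properties:}

All bounds in this section hold for finite samples, so every parameter may vary with $n$.

\paragraph{Assumption A1:} Given $X$, the errors are independent, and $\E(e^{t\varepsilon_i}\mid X)\le e^{\sigma^2t^2/2}$ for all real $t$.

\paragraph{Assumption A2:} $k_0\le K$ and $\|\beta^0\|_\infty\le B/2$. Moreover, $\mu:=n\lambda/(2\sigma^2w_{\max})\ge1$.

\paragraph{Assumption A3:} The rows $x_i$ are independent, with $\E x_ix_i^\top=\Sigma$. For some $C_x\ge1$ and all $v$, the sub-Gaussian norm satisfies $\|x_i^\top v\|_{\psi_2}\le C_x(v^\top\Sigma v)^{1/2}$. The matrix $\Sigma$ has cut rank at most $r$, where $r\ge1$.

\medskip
Put $\xi=y-Z\beta^0$ and $\pi_\lambda=6p^4\mu e^{-\mu}$. Under \eqref{eq:default} we have $\pi_\lambda\le\delta$, because $\mu\le e^{\mu/2}$.

\begin{lem}\label{lem:noise}
Suppose A1 and A2 hold. For each $\ell\ge1$, let $\mathcal Q_\ell$ be a family of at most $p^{4\ell}$ orthogonal projections of rank at most $2\ell$, determined by $X$ and $\beta^0$. Given $X$, with probability at least $1-\pi_\lambda$,
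\[
\|Q\xi\|_2^2\le\lambda\ell\qquad\text{for all }\ell\ge1,\ Q\in\mathcal Q_\ell .
\]
\end{lem}

\begin{proof}
We use Gaussian linearization, as in \cite{HKZ}. Let $\nu^2=\sigma^2w_{\max}/n$, and let $g$ be an independent standard Gaussian vector. For $0\le t<1$, A1 gives
\[
\E e^{t\|Q\xi\|_2^2/(2\nu^2)}=\E e^{\sqrt t\,g^\top Q\xi/\nu}\le\E e^{t\|Qg\|_2^2/2}\le(1-t)^{-\ell}.
\]
Markov's inequality with $t=1-1/\mu$ gives $\Pp(\|Q\xi\|_2^2>\lambda\ell)\le(\mu e^{1-\mu})^\ell$. Put $q=p^4\mu e^{1-\mu}$. If $q\le1/2$, the union bound is at most $\sum_{\ell\ge1}q^\ell\le2q\le\pi_\lambda$. Otherwise $\pi_\lambda>1$.
\end{proof}

\begin{lem}\label{lem:design}
Under A3, Assumption C2 holds with probability at least $1-\delta$ if
\begin{equation}\label{eq:n}
n\ge C\,C_x^4w_{\max}\,\gamma^{-4}K^2\log^2(2K)\log(p/\delta).
\end{equation}
\end{lem}

\begin{proof}
Fix a subspace $V$ of dimension at most $2j$, and let $0<t\le1$. Almost surely $Z$ vanishes on $\ker\Sigma$, so we work modulo this kernel. The $\Sigma$-unit sphere of $V$ has a $1/4$-net with at most $9^{2j}$ points. The supremum of $|\nn v^2-1|$ over the sphere is at most twice its maximum over the net.

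For fixed $v$ on the sphere, $\nn v^2-1=n^{-1}\sum_iw_i\{(x_i^\top v)^2-1\}$. The terms in braces are independent and centered, with sub-exponential norm at most $CC_x^2$. Also $\sum_iw_i^2\le nw_{\max}$. Bernstein's inequality \cite[Theorem 2.8.2]{Ver} therefore gives
\begin{equation}\label{eq:bern}
\Pp\bigl(|\nn v^2-v^\top\Sigma v|>t\,v^\top\Sigma v\text{ for some }v\in V\bigr)
\le2\cdot9^{2j}\exp\Bigl(-\frac{cnt^2}{C_x^4w_{\max}}\Bigr).
\end{equation}
Take $t=\alpha\sqrt j/2$, and sum over the at most $p^{4j}$ subspaces in $\V_j$. By \eqref{eq:par} and \eqref{eq:n}, the sum is at most $(\delta/2)^j$ if $C$ is large enough. Now sum over $j$.
\end{proof}

The next lemma relates the margin to a minimal signal condition. Let $U$ consist of the endpoints of the true blocks and their outer neighbors in $[p]$, so that $|U|\le4k_0$.

\begin{lem}\label{lem:betamin}
Suppose every nonzero entry and every nonzero adjacent difference of $\beta^0$ has absolute value at least $b$. If $\nn v^2\ge\omega\sum_{j\in U}v_j^2$ for all $v\in\V_{k_0}$, then $\tau(\beta^0)\ge\omega b^2/24$.
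\end{lem}

\begin{proof}
Let $M(v)=M$ with $|M|\le k_0$. Let $q$ be the number of $j\in U$ with $|v_j-\beta_j^0|\ge b/2$. Call a true block clean if none of these indices is one of its endpoints or outer neighbors. At most $3q$ true blocks are not clean.

The vector $v$ is nonzero at both ends of a clean block and differs there from the outer neighbors. So a clean block contains a block of $M$, and it contains at least two unless it belongs to $M$. If $q'$ clean blocks are not in $M$, then $k_0\ge|M|\ge k_0-3q+q'$. Hence $|M_0\setminus M|\le3q+q'\le6q$, and
\[
\nn{v-\beta^0}^2\ge\omega qb^2/4\ge\omega b^2|M_0\setminus M|/24 .
\]
Vectors with structure $M$ are dense in $V_M$, so the same bound holds for $\Delta_M$.
\end{proof}

\begin{prop}[Prediction without a margin]\label{prop:pred}
Under A1 and A2, given $X$, with probability at least $1-\pi_\lambda$,
\[
\nn{\widetilde\beta_k-\beta^0}^2\le36k\lambda/\gamma^2\qquad\text{for all }\max\{k_0,1\}\le k\le K .
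\]
If C2 also holds, then $\|\widetilde\beta_k-\beta^0\|_\Sigma^2$ is at most twice this bound.
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:noise} to $\mathcal Q_\ell=\{P_M:|M|\le2\ell\}$. Let $\beta^*$ be the rounding of $\beta^0$. Since $\eta\le\sqrt\lambda/24$, every $e\in\V_m$ satisfies
\[
L(\beta^*+e)-L(\beta^*)\ge\nn e^2-2(\sqrt{\lambda m}+\eta)\nn e\ge\tfrac12\nn e^2-3\lambda m .
\]
Thus C1 holds with $\zeta=3\lambda$. Theorem~\ref{thm:alg} gives $\nn{\widetilde\beta_k-\beta^*}\le5\sqrt{k\lambda}/\gamma$, and rounding adds at most $\eta$. The last claim holds because $\widetilde\beta_k-\beta^0\in\V_K$.
\end{proof}

For a structure $M\ne M_0$, put $Q_M=P_{M\cup M_0}-P_{M\cap M_0}$, and define the event
\[
\mathcal E=\bigl\{\|Q_M\xi\|_2^2\le\lambda\,\ell(M,M_0)\text{ for all structures }M\ne M_0\bigr\}.
\]
If $\ell(M,M_0)=\ell$, the symmetric difference of $M$ and $M_0$ has at most $2\ell$ members. It determines $M$, and its size bounds the rank of $Q_M$. So Lemma~\ref{lem:noise} gives $\Pp(\mathcal E\mid X)\ge1-\pi_\lambda$.

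\begin{prop}[Growth around the oracle]\label{prop:growth}
Let $\theta=1/2-\gamma$, and suppose $\lambda\le\theta^2\tau(\beta^0)$. On $\mathcal E$, the following hold.
\begin{enumerate}
\item[(i)] The oracle is unique, and $\|\bor\|_\infty\le2\|\beta^0\|_\infty$.
\item[(ii)] If $|M(v)|\le k_0$ and $\nn{v-\bor}^2\le\lambda$, then $M(v)=M_0$. In particular, $M(\bor)=M_0$.
\item[(iii)] If $|M(v)|\le k_0$, then $L(v)-L(\bor)\ge2\gamma\nn{v-\bor}^2$.
\end{enumerate}
\end{prop}

\begin{proof}
Call a structure $M\ne M_0$ with $|M|\le k_0$ a competitor. For a competitor, $\ell(M,M_0)=|M_0\setminus M|$, so
\begin{equation}\label{eq:comp}
\|Q_M\xi\|_2\le\sqrt{\lambda\,\ell(M,M_0)}\le\theta\sqrt{\Delta_M}.
\end{equation}
Write $P_0=P_{M_0}$, $P_+=P_{M\cup M_0}$ and $P_-=P_{M\cap M_0}$. The ranges of the projections $P_+-P_M$, $P_+-P_0$ and $P_0-P_-$ lie in the range of $Q_M$. Also $Z\bor=Z\beta^0+P_0\xi$.

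(i) Let $j\in I\in M_0$, and take $M=M_0\setminus\{I\}$. With $f=\|Z\one_I-P_MZ\one_I\|_2$, we have $\sqrt{\Delta_M}=|\beta_j^0|f$ and $\|Q_M\xi\|_2=|\bor_j-\beta_j^0|f$. Since $\Delta_M>0$, we have $f>0$ for every $I$, so $Z$ is injective on $V_{M_0}$. Then \eqref{eq:comp} gives $|\bor_j-\beta_j^0|\le\theta|\beta_j^0|$.

(ii) If $M=M(v)$ is a competitor, then
\[
\nn{v-\bor}\ge\sqrt{\Delta_M}-\|(P_0-P_-)\xi\|_2\ge(1-\theta)\sqrt{\Delta_M}>\sqrt\lambda .
\]

(iii) Put $\xi^\perp=\xi-P_0\xi$. Then
\begin{equation}\label{eq:expand}
L(v)-L(\bor)=\nn{v-\bor}^2-2(\xi^\perp)^\top Z(v-\bor).
\end{equation}
The last term vanishes if $M(v)=M_0$. Otherwise $M=M(v)$ is a competitor. Inflate the residual by setting
\[
\xi'=P_0\xi+\frac{\xi^\perp}{2\theta},\qquad y'=Z\beta^0+\xi'=Z\bor+\frac{\xi^\perp}{2\theta}.
\]
The sum $Q_M\xi'=(P_0-P_-)\xi+(P_+-P_0)\xi/(2\theta)$ is orthogonal. By \eqref{eq:comp}, $\|Q_M\xi'\|_2\le\sqrt{\Delta_M}/2$. Therefore
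\[
\|(P_+-P_M)y'\|_2\ge\sqrt{\Delta_M}-\|Q_M\xi'\|_2\ge\|Q_M\xi'\|_2\ge\|(P_+-P_0)y'\|_2 .
\]
So $y'$ is at least as far from $ZV_M$ as from $ZV_{M_0}$, and $\|y'-Zv\|_2\ge\|\xi^\perp\|_2/(2\theta)$. Squaring gives $(\xi^\perp)^\top Z(v-\bor)\le\theta\nn{v-\bor}^2$. Substitute this in \eqref{eq:expand}, and use $1-2\theta=2\gamma$.
\end{proof}

\begin{theorem}[Oracle property]\label{thm:oracle}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose A1 and A2 hold. For every design with $\lambda\le(1/2-\gamma)^2\tau(\beta^0)$,
\[
\Pp\bigl(\widehat\beta=\bor,\ \widehat S=S_0,\ \widehat{\mathcal A}=\mathcal A_0,\ \widehat T=T_0\bigm|X\bigr)\ge1-6p^4\mu e^{-\mu}.
\]
In particular, under \eqref{eq:default} this probability is at least $1-\delta$ whenever
\begin{equation}\label{eq:sep}
\tau(\beta^0)\ge\frac{64\sigma^2w_{\max}}n\log\frac{6p^4}\delta .
\end{equation}
\item[(b)] Suppose A3 and \eqref{eq:n} hold. With probability at least $1-\delta$ over the design, $\widehat\beta$ is computed in at most $nTN^{Cr}$ operations for every response. On the same event, $\tau(\beta^0)\ge(1-\gamma^2)\tau_\Sigma(\beta^0)$ whenever $k_0\le K$, where $\tau_\Sigma$ is \eqref{eq:margin} with $\|\cdot\|_\Sigma$ in place of $\nn\cdot$.
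\end{enumerate}
\end{theorem}

\begin{proof}
(a) Work on $\mathcal E$. We first show that $M_0\in\mathcal M$. This is immediate if $k_0=0$. Otherwise, Proposition~\ref{prop:growth}(i) gives $\bor\in[-B,B]^p$. Let $\beta^*\in V_{M_0}$ be its rounding. By \eqref{eq:expand}, $L(\beta^*)-L(\bor)\le\eta^2$. Part (iii) then gives, for $|M(v)|\le k_0$,
\[
L(v)-L(\beta^*)\ge2\gamma\bigl(\tfrac12\nn{v-\beta^*}^2-\eta^2\bigr)-\eta^2\ge\gamma\nn{v-\beta^*}^2-2\eta^2 .
\]
So C1 holds with $k=k_0$ and $\zeta=2\eta^2$. By Theorem~\ref{thm:alg} and \eqref{eq:par},
\[
\nn{\widetilde\beta_{k_0}-\bor}\le\frac{\sqrt{18k_0}\,\eta}\gamma+\eta\le\sqrt{\lambda/2}+\frac{\sqrt\lambda}{24}<\sqrt\lambda .
\]
Part (ii) gives $M(\widetilde\beta_{k_0})=M_0$.

Next, $M_0$ is accepted, because for every structure $M'\ne M_0$,
\[
\|(P_{M_0\cup M'}-P_{M_0})y\|_2^2=\|(P_{M_0\cup M'}-P_{M_0})\xi\|_2^2\le\|Q_{M'}\xi\|_2^2\le\lambda\,\ell(M_0,M').
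\]
Every competitor $M$ fails its test against $M_0$, because \eqref{eq:comp} gives
\[
\|(P_{M\cup M_0}-P_M)y\|_2\ge(1-\theta)\sqrt{\Delta_M}>\theta\sqrt{\Delta_M}\ge\sqrt{\lambda\,\ell(M,M_0)} .
\]
Hence $\widehat M=M_0$ and $\widehat\beta=\bor$. Since $M(\bor)=M_0$, all three patterns are correct.

(b) Combine Lemma~\ref{lem:design} with Theorem~\ref{thm:time}. The differences $v-\beta^0$ in \eqref{eq:margin} lie in $\V_K$, where the relative error in C2 is at most $\gamma^2$.
\end{proof}

\begin{rmk}
Under (a), the conditional laws of $\widehat\beta$ and $\bor$ are within $\pi_\lambda$ in total variation. Every confidence set computed from least squares on $\widehat M$ has the coverage of its oracle version, up to $\pi_\lambda$. No debiasing step or precision matrix estimate is required.
\end{rmk}

\begin{theorem}[Lower bound for every design]\label{thm:lower}
Let $W=I$, and let the errors be independent $N(0,\sigma^2)$. Fix a design for which the vectors $Z\one_I$, over intervals $I$, are pairwise linearly independent. Let $\varphi\in(0,\pi/2]$ be the smallest angle between two of the lines they span. For every $t>0$ and every estimator $\check M$, there is $\beta^0$ with $k_0\le1$ and $\tau(\beta^0)\ge t$ such that
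\[
\Pp(\check M\ne M_0)\ge\Phi\Bigl(-\frac{\sqrt{nt}}{2\sigma\max\{\cos(\varphi/2),\sin\varphi\}}\Bigr)
\ge\Phi\Bigl(-\sqrt{\frac{nt}{3\sigma^2}}\Bigr),
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

\begin{proof}
Let $I,J$ attain $\varphi$. Choose multiples $\beta$ of $\one_I$ and $\beta'$ of $\one_J$ with $\nn\beta=\nn{\beta'}=\sqrt t/\sin\varphi$, with signs such that their images make the angle $\varphi$. By minimality of $\varphi$, both have margin at least $t$. So does $0$. The three structures are distinct, and
\[
\nn{\beta-\beta'}=\sqrt t/\cos(\varphi/2),\qquad \nn{\beta-0}=\sqrt t/\sin\varphi .
\]
By the Neyman--Pearson lemma, any test between two coefficient vectors at distance $D$ has maximal error at least $\Phi(-\sqrt nD/(2\sigma))$. Apply this to the closer pair. Finally, $\cos(\varphi/2)\ge\sqrt3/2$ if $\varphi\le\pi/3$, and $\sin\varphi\ge\sqrt3/2$ otherwise.
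\end{proof}

Thus, for each such design, uniform error probability $1/p$ requires a margin of order $\sigma^2\log p/n$ as $p\to\infty$, which is the order in \eqref{eq:sep}. Now suppose $nt/(\sigma^2\log p)\to\infty$, and take $\gamma\to0$ and $\lambda=(1/2-\gamma)^2t$. Theorem~\ref{thm:oracle} bounds the error by
\[
\exp\{-(1-o(1))\,nt/(8\sigma^2)\},
\]
uniformly over vectors that satisfy A2 and have margin at least $t$. If $B$ is large enough to admit the vectors in the last proof, Theorem~\ref{thm:lower} shows that no estimator replaces $8$ by a constant below $6$. It also shows that $8$ is exact whenever $\varphi\to0$. Since $\sin\varphi\le\nn{\one_{\{p\}}}/\nn{\one_{[p]}}$, this happens as soon as the last predictor is negligible compared with the sum of all predictors.

\section{Examples:}

The matrix $\Sigma_{I,I^c}$ consists of two pieces, one on each side of $I$. This gives the following bounds, whatever the values of the parameters.

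\begin{center}
\begin{tabular}{lc}
\hline
Centered predictors & Cut rank at most\\
\hline
$q$ latent factors plus independent noise & $q$\\
One random effect for each consecutive group, of any size & $2$\\
Covariance or precision matrix of bandwidth $q$ & $2q$\\
Linear state-space model with a hidden state of dimension $q$ & $2q$\\
\hline
\end{tabular}
\end{center}

For a precision matrix $\Omega$, use $\Sigma_{I,I^c}=-\Sigma_{I,I}\Omega_{I,I^c}\Omega_{I^c,I^c}^{-1}$. In a state-space model, the covariance between past and future factors through the state. This case includes time-varying ARMA models and random walks observed with error. Cut rank is subadditive, so independent sums of these models are covered. It is unchanged by rescaling the predictors, and a nonzero mean adds at most one.

For instance, take any such sum with Gaussian components, and add independent Gaussian measurement errors. Suppose their variances are at least $\omega$ on $U$. They may vanish elsewhere. The proof of Lemma~\ref{lem:betamin} gives $\tau_\Sigma(\beta^0)\ge\omega b^2/24$. For bounded weights, Theorem~\ref{thm:oracle} then gives the oracle property in polynomial time under \eqref{eq:n} and
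\[
b\gtrsim\sigma\sqrt{\log p/(\omega n)} .
\]
The factors can be arbitrarily strong as far as these two conditions are concerned, and $\Sigma$ can be singular. The factor $\sqrt s$ in the signal condition of \cite{RP} is absent.

The last example concerns the sample size. It adapts the reduction of \cite{K24} from prediction to structure recovery.

\begin{prop}\label{prop:hard}
Let $a\in\R^{p+1}$ have $K+1$ nonzero entries, each equal to $\pm(K+1)^{-1/2}$, and let $\vartheta\ge K+1$. Draw $n\ge CK\log p$ independent samples from $N(0,(I+\vartheta aa^\top)^{-1})$. Regress a coordinate $i$ in the support of $a$ on the others, with $W=I$. Then A1 and A3 hold with $\sigma=1$, $r=1$ and an absolute constant $C_x$. Moreover, $\|\beta^0\|_\infty\le1$ and $S_0=\operatorname{supp}(a)\setminus\{i\}$. With probability at least $1-1/p$, condition \eqref{eq:sep} holds with $\delta=1/p$.
\end{prop}

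\begin{proof}
Gaussian conditioning gives $\beta_j^0=-\vartheta a_ia_j/(1+\vartheta a_i^2)$ and error variance $1/(1+\vartheta a_i^2)\le1/2$. The nonzero coefficients share one absolute value $b\in[1/2,1]$. The predictors have covariance $I-\frac\vartheta{1+\vartheta}a_{-i}a_{-i}^\top$. This matrix has cut rank at most one and smallest eigenvalue at least $1/(K+1)$.

By \eqref{eq:bern} with $t=1/2$ and a union bound, $\nn v^2\ge\|v\|_2^2/\{2(K+1)\}$ on $\V_K$ with probability at least $1-1/p$. Lemma~\ref{lem:betamin} gives $\tau(\beta^0)\ge1/\{192(K+1)\}$, which implies \eqref{eq:sep} for large $C$.
\end{proof}

A polynomial-time method with our oracle guarantee at this sample size would distinguish this law from $N(0,I)$. One tries each coordinate as the response, and checks whether some returned support, together with that coordinate, has size $K+1$ and smallest sample eigenvalue below $1/2$. By \eqref{eq:bern}, with high probability this occurs under the spiked law and not under $N(0,I)$. This testing problem is sparse principal component analysis with a near-critical negative spike. For $p$ large compared with $K^2$, it is conjectured to need about $K^2$ samples in polynomial time, and \cite{K24} supports this with a low-degree lower bound. Under that conjecture, the exponent of $K$ in \eqref{eq:n} cannot be lowered. We do not prove the conjecture.

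\section{Conclusions:}

Sparsity, group and fusion patterns can be recovered exactly under the margin used by exhaustive search, with a sharp error exponent and no eigenvalue condition. The recovery takes polynomial time whenever the dependence between each interval of predictors and the rest passes through boundedly many directions. Those directions need not be observed, known or estimated.

The result has limits. The degree of the polynomial grows with $r$, the cost depends polynomially on the coefficient bound, and the constants are too large for direct practical use. No polynomial bound is claimed for designs of large cut rank. For well-conditioned or observed Markov designs, earlier methods reach their own guarantees with a sample size nearly linear in the sparsity. It remains open whether the factor $\log^2(2K)$ can be removed, and whether a similar theorem holds when the order of the predictors is unknown.

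\end{document}
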